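# A Telescoping Perspective on Exact Fitting with Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU network with $2\lceil \frac{N}{d+1}\rceil$ hidden units can fit any $N$ labeled examples in general position in $\mathbb R^d$, and such a network can be found in polynomial time. Matena and Raffel proved this by an induction that repeatedly fits the residual of a partially built network. We give a simpler proof that writes the network down in one formula. Each chunk of $d+1$ examples receives an affine fit to its own original labels, and a telescoping sum selects the correct fit on every example. The formula also shows that a single activation region contains an exact fit for every choice of labels. As an independent addition, we give a short deterministic proof of the same authors' theorem that optimizing one ReLU is NP-hard on data in general position.

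## 1 Introduction

The difficulty of training a neural network depends strongly on its width. Minimizing the squared loss is NP-hard for a single ReLU (Dey et al., 2020; Goel et al., 2020), while a network with one hidden unit per example can be fit by solving a triangular linear system (Zhang et al., 2017). It is natural to ask how narrow a network can be while remaining easy to fit.

For $N$ examples in general position in $\mathbb R^d$, Bubeck et al. (2020) showed that $4\lceil N/d\rceil$ hidden units suffice. The main theorem of Matena and Raffel (2022, Section 4.2.1) lowers this to $2\lceil \frac{N}{d+1}\rceil$, about twice what a parameter count requires. Their proof sorts the examples into chunks and adds one pair of units per chunk. Each pair disturbs the predictions on later chunks, so the dataset is relabeled before the next pair is computed.

In this paper, we show that these disturbances never need to be computed. Each pair of units can add the affine fit of its own chunk and subtract that of the preceding chunk. On any example, all but one of these fits cancel.

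Our contributions are the following.

- We prove the theorem of Matena and Raffel from one formula, with no auxiliary fitting lemma, no relabeling, and no induction over partial networks.
- We read off from the formula a label-independent activation pattern and a polynomial bound on bit complexity.
- We separately give a short proof of their NP-hardness theorem. The main proof does not depend on it.

## 2 Exact Fitting for ReLU Networks

Let $\phi(z)=\max\{z,0\}$, and write $\bar{\mathbf x}=(\mathbf x,1)$ for $\mathbf x\in\mathbb R^d$, where $d\ge 1$. A shallow ReLU network with $m$ hidden units is a function

$$f(\mathbf x)=c+\sum_{r=1}^m v_r\,\phi(\mathbf w_r^T\bar{\mathbf x}).$$

It *exactly fits* a dataset $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^N$ with real labels if $f(\mathbf x_i)=y_i$ for all $i$. The signs of the preactivations $\mathbf w_r^T\bar{\mathbf x}_i$ form its *activation pattern*. The first layer weights sharing a pattern form an *activation region*.

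The dataset is in *general position* if any $d+1$ or fewer of the vectors $\bar{\mathbf x}_i$ are linearly independent. In that case the examples are distinct, and some affine function takes any prescribed values on any $d+1$ or fewer of them.

Running time counts arithmetic operations and comparisons for real data, and bit operations for rational data.

## 3 ReLU Optimization

### 3.1 Polynomial Time Optimization via Telescoping

Let $\mathcal D$ be in general position. Following Matena and Raffel, sort the examples along a direction $\mathbf u$ for which the values $\mathbf u^T\mathbf x_i$ are distinct. Cut the sorted list into $K=\lceil \frac{N}{d+1}\rceil$ consecutive chunks of at most $d+1$ examples. For $k=1,\dots,K$, choose two affine functions:

- a *fit* $g_k$ that matches the labels on chunk $k$;
- a *gate* $h_k(\mathbf x)=\mathbf u^T\mathbf x-t_k$ that is negative on the chunks before $k$ and positive on all other chunks.

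Put $g_0=0$ and

$$M=1+\frac{\max_{k,i}|g_k(\mathbf x_i)|}{\min_{k,i}|h_k(\mathbf x_i)|}. \tag{1}$$

Our network is

$$\boxed{\,f=\sum_{k=1}^{K}\Big[\phi(Mh_k+g_k)-\phi(Mh_k+g_{k-1})\Big].\,} \tag{2}$$

**Theorem 1** (Matena and Raffel, 2022). *For any $N$ examples in general position in $\mathbb R^d$ with arbitrary real labels, one can compute in polynomial time a shallow ReLU network with $2\lceil \frac{N}{d+1}\rceil$ hidden units that fits them exactly.*

*Proof.* The network (2) has $2K$ hidden units. Let $\mathbf x_i$ lie in chunk $j$. By (1), both preactivations of the $k$-th pair have the sign of $h_k(\mathbf x_i)$, which is positive for $k\le j$ and negative for $k>j$. Hence

$$f(\mathbf x_i)=\sum_{k=1}^{j}\big[g_k(\mathbf x_i)-g_{k-1}(\mathbf x_i)\big]=g_j(\mathbf x_i)=y_i .$$

Computing (2) amounts to choosing $\mathbf u$, sorting, solving $K$ separate linear systems, and evaluating (1). Each takes polynomial time; Appendix A gives explicit choices of $\mathbf u$ and $t_k$ along with the routine count. ∎

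#### 3.1.1 Comparison with Sequential Fitting

The earlier proof (Matena and Raffel, 2022, Appendix F) begins with a lemma producing two units that vanish on earlier chunks and take prescribed values on the current one. That lemma leaves the signs on later chunks uncontrolled. The proof must therefore evaluate the partial network, subtract its predictions from the labels, and apply the lemma again with a new scale. In (2), one scale controls all signs at once, and the fit $g_k$ depends only on chunk $k$. This has three further consequences.

**Activation pattern.** Matena and Raffel present their method as selecting a zonotope vertex, meaning a feasible activation pattern. In their pattern, pair $k$ is active exactly on chunks $k,\dots,K$ and has second layer weights $+1$ and $-1$. Our proof realizes this pattern, with strict inequalities and $c=0$, for every choice of labels. It thus also proves the vertex selection form of their result, including the signs on later chunks.

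**Size of the weights.** No linear system uses the solution of another. There is therefore no growth of bit lengths from chunk to chunk to analyze.

**Output bias.** The proof uses only the signs of the gates, so we may take $h_1=1$. The second unit of the first pair is then the constant $M$ and can be absorbed into $c$, leaving $2K-1$ units.

### 3.2 NP-Hardness

General position does not make optimization easy without sufficient width. Matena and Raffel (2022, Section 4.1.1) state this for a single bias-free ReLU under the squared loss, using a random perturbation of the set cover reduction of Goel et al. (2020). The obstacle they identify is that very large weights can exploit a very small perturbation.

This obstacle disappears when the dataset contains both $\mathbf e_j$ and $-\mathbf e_j$ for every coordinate $j$. The loss then bounds the norm of the weights, so every sufficiently small perturbation changes the loss by a factor close to one. Appendix B turns this observation into a deterministic reduction, which gives the following.

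**Theorem 2** (Matena and Raffel, 2022). *Minimizing $\frac1N\sum_{i}(\phi(\mathbf w^T\mathbf x_i)-y_i)^2$ over $\mathbf w\in\mathbb R^d$ is NP-hard, even if the dataset is in general position and any $d$ of the $\mathbf x_i$ are linearly independent.*

## 4 Related Work

Baum (1988) introduced the idea of handling about $d$ examples at a time with a constant number of units, for threshold networks and binary labels. Yun et al. (2019) extended it to ReLU classifiers, and Bubeck et al. (2020) to real labels. Zhang et al. (2017) sort along a generic direction and use one unit per example. The sorted chunks of size $d+1$ and their nested activation pattern are due to Matena and Raffel (2022), whose proof is the only earlier one of Theorem 1 that we know.

Two other ingredients of (2) are familiar. A difference of two ReLUs with the same activation pattern acts on the data as a gated affine function. This is the derivative neuron of Bubeck et al. (2020) and the cone decomposition of Mishkin et al. (2022), and it also underlies the lemma of Matena and Raffel. Telescoping appears in the classical formula for a univariate linear spline as a sum of ReLUs weighted by differences of consecutive slopes (see Jentzen et al., 2023, Proposition 3.2.5). Our contribution is to telescope whole affine fits through gated pairs, which removes the sequential construction.

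For Theorem 2, the unperturbed instance is a bias-free variant of the subset sum reduction of Dey et al. (2020). Perturbing along the moment curve is due to Emiris and Canny (1992). A recent preprint on ReLU training (arXiv:2612.42320) also uses that perturbation, together with modular arithmetic, to obtain general position.

## 5 Conclusion

We showed that fitting $N$ examples in general position with $2\lceil \frac{N}{d+1}\rceil$ ReLUs reduces to separate affine fits and one telescoping sum. The weights can still be large, and (1) displays the two causes: a large affine fit or a narrow gap between chunks. It would be interesting to know when a careful choice of chunks avoids both.

## Appendix A: Running Time in Theorem 1

**Direction.** Let $\mathbf u=(1,\tau,\dots,\tau^{d-1})$. For $i\ne j$, the expression $\mathbf u^T(\mathbf x_i-\mathbf x_j)$ is a nonzero polynomial in $\tau$ with at most $d-1$ roots. Some $\tau\in\{1,\dots,dN^2\}$ therefore makes all projections distinct, and we find it by trying each value.

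**Gates.** Let $s_1<\dots<s_N$ be the sorted projections, and set $s_0=s_1-1$. If chunk $k$ begins at index $i$, take $t_k=(s_{i-1}+s_i)/2$. Then $h_k$ has the required signs and vanishes on no example, so (1) is well defined.

**Fits.** The coefficients of $g_k$ solve the equations $\mathbf w^T\bar{\mathbf x}_i=y_i$ for $i$ in chunk $k$. These are consistent by general position. Gaussian elimination solves them in $O(d^3)$ arithmetic operations, and it solves any consistent rational linear system in polynomially many bit operations (Edmonds, 1967).

**Weights.** Computing $M$ takes $2KN$ evaluations of affine functions. Each weight in (2) then takes one multiplication and one addition. For rational data, the coefficients of all gates and fits have polynomial bit length, so the same holds for $M$ and the weights.

## Appendix B: Proof of Theorem 2

We reduce from the NP-complete partition problem (Karp, 1972): given $\mathbf a\in\mathbb Z^d$, decide whether $\mathbf a^T\mathbf s=0$ for some $\mathbf s\in\{\pm1\}^d$.

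### B.1 Reduction to ReLU Optimization

Take the $N=2d+2$ examples $(\pm\mathbf e_j,1)$ for $j=1,\dots,d$ and $(\pm\mathbf a,0)$. Let $R(\mathbf w)$ be the Euclidean norm of the vector of errors $\phi(\mathbf w^T\mathbf x_i)-y_i$. Given $\mathbf w$, choose $\mathbf s\in\{\pm1\}^d$ with $s_jw_j=|w_j|$ for all $j$. Summing over opposite pairs of examples gives

$$R(\mathbf w)^2=d+\|\mathbf w-\mathbf s\|^2+(\mathbf a^T\mathbf w)^2. \tag{3}$$

If a partition exists, taking $\mathbf w$ to be its sign vector gives $R^2=d$. Otherwise, the Cauchy–Schwarz inequality gives, for every $\mathbf w$,

$$1\le\big(\mathbf a^T(\mathbf s-\mathbf w)+\mathbf a^T\mathbf w\big)^2\le(1+\|\mathbf a\|^2)\,(R(\mathbf w)^2-d).$$

In this case $R^2\ge d+\gamma$ everywhere, where $\gamma=1/(1+\|\mathbf a\|^2)\le 1$.

### B.2 Perturbation to General Position

Let $p$ be the least prime greater than $N$, and let $q$ be the integer $16\,p\,d\,N^{d+1}/\gamma$. Keep the labels and replace each $\mathbf x_i$ by

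$$\mathbf x_i'=\mathbf x_i+\tfrac1q\,(i,i^2,\dots,i^d).$$

This dataset is computable in polynomial time. Modulo $p$, the integer vector $q\mathbf x_i'$ equals $(i,i^2,\dots,i^d)$, and $1,\dots,N$ are distinct nonzero residues. By the Vandermonde formula, any $d$ of the vectors $q\mathbf x_i'$ have nonzero determinant modulo $p$, as do any $d+1$ of the vectors $(q\mathbf x_i',1)$. Both position requirements of the theorem follow.

### B.3 Preservation of the Gap

Let $R'$ be the error norm on the perturbed dataset, and put $\eta=\gamma/(8d)$. By (3),

$$\|\mathbf w\|\le\|\mathbf w-\mathbf s\|+\sqrt d\le 2R(\mathbf w).$$

The function $\phi$ is 1-Lipschitz, and the matrix of perturbations has Frobenius norm at most $N^{d+1}/q$. Hence, for every $\mathbf w$,

$$|R'(\mathbf w)-R(\mathbf w)|\le \frac{N^{d+1}}{q}\|\mathbf w\|\le\eta R(\mathbf w).$$

If a partition exists, some $\mathbf w$ satisfies

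$$R'(\mathbf w)^2\le(1+\eta)^2d\le(1+3\eta)d=d+\tfrac38\gamma.$$

If none exists, every $\mathbf w$ satisfies

$$R'(\mathbf w)^2\ge(1-2\eta)(d+\gamma)\ge d+\gamma-4d\eta=d+\tfrac12\gamma.$$

The loss on the perturbed dataset is $R'^2/N$, so its optimal value decides the partition problem. ∎
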